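# Phantom Components in Trimmed ML Estimation of Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trimmed BIC is read from a table whose rows are numbers of components and whose columns are numbers of discarded observations. One looks for the place where the columnwise minima become stable. We determine how long they remain stable. Let $n$ observations come from a $d$-variate normal mixture with $g_0$ components, and let mixtures be fitted under fixed HDBT constraints which the true one satisfies strictly. The following holds with probability tending to one. With a fixed number $G>g_0$ of rows, the minimum stays in row $g_0$ until the number of discarded regular observations reaches the order $\sqrt n/(\ln n)^{G-g_0+1/2}$. From this order up to a small multiple of $n$, it lies in the last row. If the number of rows is a sufficiently high power of $\ln n$, then a multiple of $(\ln n)^{1+3d/2}$ discarded observations already causes overestimation, and for $d=1$ the exponent $5/2$ is exact. The main tool is a sharp bound on how far the tails of a normal mixture can fall below those of a neighboring one.

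*AMS (2000) subject classification.* Primary 62H30; Secondary 62F35, 62F12.

*Keywords and phrases.* Normal mixtures, trimming, MTLE, trimmed BIC, HDBT constraints, number of components, Gauss quadrature.

## 1 Introduction

**1.1 Background and outline.** Whoever fits a mixture to contaminated data has to estimate two integers, the number of components and the number of outliers. The two tasks interfere, since a remote observation may either be discarded or be given a component. Without outliers, the first task is well understood. Penalized likelihood criteria such as BIC are consistent under suitable assumptions, see Kéribin (2000), Gassiat and van Handel (2013), and Nguyen and Nguyen (2025). Several proposals extend them to trimmed data.

- Neykov et al. (2007) insert the maximum trimmed likelihood into BIC and tabulate the result for various numbers of components and trimming levels. This is the *trimmed BIC*.
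- Gallegos and Ritter (2009) prove robustness of the maximum trimmed likelihood estimator, MTLE, under an affine equivariant form of Hathaway's (1985) constraints, the HDBT constraints. They use the trimmed BIC to estimate both integers.
- Li et al. (2016) study trimmed information criteria for regression mixtures by simulation. García-Escudero et al. (2023) treat the related choice for trimmed classification likelihoods.

In Table 2 of Gallegos and Ritter (2009), the columnwise minima move to the correct row as soon as all outliers can be discarded, and they stay there to the right margin of the table. The method depends on this *plateau*. We ask how long it is.

One expects it to end somewhere. Trimming a fixed fraction biases even the estimate of a single normal population, see Butler et al. (1993), and misspecified mixture models tend to acquire superfluous components, see Cai et al. (2021) for a Bayesian result. These facts do not locate the end of the plateau. To our knowledge, no asymptotic theory of the trimmed BIC is available.

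The answer depends on the number $G$ of rows of the table. Removing extreme observations leaves a sample with light tails, and surplus components can cooperate to imitate them. We call them *phantom components*. Suppose that the regular data come from a normal mixture with $g_0$ components that satisfies the constraints strictly, and let $G>g_0$ be fixed. Theorem 3.4 says that the length of the plateau has the exact order

$$\frac{\sqrt n}{(\ln n)^{G-g_0+1/2}}.$$

Each row added to the table thus shortens the plateau by a factor of order $\ln n$. Beyond this order, and up to a small fixed trimming fraction, the criterion selects the last row. Remote, isolated outliers merely shift the picture to the right, Corollary 3.5.

A statistician who finds the minimum in the last row will add more rows. Section 4 therefore deals with tables whose height is a power of $\ln n$. If this power is large enough, the length of the plateau is at most of order $(\ln n)^{1+3d/2}$. On the line it is $(\ln n)^{5/2}$ up to a factor of order $(\ln\ln n)^2$, Theorem 4.3.

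The result for fixed $G$ rests on Theorem 2.4. It says that a normal mixture $f$ with $g\ge g_0$ components can fall below the true density $f_0$ at $x$ only by the fraction $C\|f-f_0\|_1(1+\|x\|)^{2(g-g_0+1)}$. No restriction on the parameters of $f$ is needed. The exponent is related to a moment problem of Ho and Nguyen (2016). Zhang and Zhang (2026) solved it by counting sign changes: a proper mixture of $q$ normals can share the moments of a normal law up to order $2q-1$, but not $2q$. Nguyen et al. (2026) obtain the corresponding rates of parameter estimation on compact parameter sets. We count sign changes in the same way. However, we need a bound on a density ratio that is uniform in $x$. A polynomial bound of this kind can hold on one side only, and its proof requires removing components scale by scale.

**1.2 General notation.** We write $m..n$ for the set of integers from $m$ to $n$, and $\mathrm N_{m,V}$ for the normal density with mean $m$ and covariance matrix $V$. The Löwner ordering is denoted by $\succeq$ and the monic Hermite polynomials by $\mathrm{He}_j$. The observations $X_1,\dots,X_n\in\mathbb R^d$ are independent with density

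$$f_0=\sum_{j=1}^{g_0}u_j^0\,\mathrm N_{m_j^0,V_j^0},$$

the mixing rates being positive and the components distinct. Plainly, $-\ln f_0(x)\asymp\|x\|^2$ for large $x$, and $\|\nabla\ln f_0(x)\|\le C(1+\|x\|)$. We put

$$L=\ln n,\qquad L_k=\ln\frac{en}{k},\qquad K=\Big\{x\ \Big|\ f_0(x)\ge\frac1{nL^d}\Big\},\qquad H^2(f)=\int\big(\sqrt f-\sqrt{f_0}\big)^2,$$

and $L_0=L_1$. The set $K$ lies in a centered ball of radius $C\sqrt L$.

The letter $C$ stands for positive constants that may change at each occurrence. They may depend on fixed quantities such as $f_0$, but not on $n$, on $k$, or on the fitted mixture. We assume throughout that $n$ is large. The abbreviation w.h.p. means "with probability tending to one", and it refers to a single event on which all subsequent quantifiers hold.

**1.3 The trimmed BIC.** Fix $0<c\le1$. Let $\mathcal F_g$ be the set of normal mixtures with at most $g$ components whose covariance matrices satisfy the HDBT constraints

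$$V_j\succeq cV_\ell\quad\text{for all }j,\ell.\tag{1.1}$$

In Sections 3 and 4 we make the *standard assumption* that either $f_0$ satisfies (1.1) with some constant larger than $c$, or $g_0=1$.

The trimmed log-likelihood with $k$ discarded observations is

$$T_k(f)=\max_{R\subseteq1..n,\ |R|=n-k}\ \sum_{i\in R}\ln f(X_i).$$

Up to a term that does not depend on $g$, the trimmed BIC is

$$\mathrm{BIC}(g,k)=-\sup_{f\in\mathcal F_g}T_k(f)+\frac{pg}{2}\ln(n-k).\tag{1.2}$$

Here $p$ is the number of parameters per component; any fixed $p>0$ will do. Let $\hat g_G(k)$ be any minimizer of (1.2) over $g\in1..G$. It is governed by the *gain*

$$\Gamma(g,k)=\sup_{f\in\mathcal F_g}T_k(f)-T_k(f_0),$$

which is nondecreasing in $g$ and nonnegative for $g\ge g_0$.

## 2 Tails of Normal Mixtures

**2.1 Exponential sums.** The Laplace transform of a linear combination of normal densities has the form

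$$\Phi(z)=\sum_{l=1}^Nw_l\exp\big(a_l^{\mathrm T}z+\tfrac12z^{\mathrm T}B_lz\big),\qquad z\in\mathbb C^d,$$

with real numbers $w_l$, real vectors $a_l$, and real symmetric matrices $B_l$. We call any such function an *exponential sum*, whether or not the $B_l$ are definite. The *size* of the exponent $(a,B)$ is $\max\{\|a\|,\|B\|^{1/2}\}$, so that the substitution $z\mapsto\varrho z$ multiplies sizes by $\varrho$. The distance between two exponents is $\|a-a'\|+\|B-B'\|$. We write $M_\varrho(\Phi)=\max_{\|z\|\le\varrho}|\Phi(z)|$.

The first lemma says that a sum with small exponents grows like a polynomial of degree $2N-2$, no matter how much cancellation there is. Its first step is the method of Bautin ideals, see Françoise and Yomdin (1997).

We need the following theorem of Cartan, see Gunning and Rossi (1965), Sect. II.D. Let $F_1,\dots,F_s$ be holomorphic in an open neighborhood $U$ of a point. Then there are a compact neighborhood $P\subseteq U$ of the point and a constant $C$ with this property: any $F$ holomorphic in $U$ whose germ lies in the ideal generated by the germs of the $F_i$ can be written $F=\sum h_iF_i$ on $P$ with $\sup_P|h_i|\le C\sup_P|F|$.

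**2.2 Lemma.** *There is $C=C(N,d)$ such that, for $0<\varrho'\le\varrho$, any exponential sum with at most $N$ terms, all of size $\le1/\varrho$, satisfies*

$$|\Phi(z)|\le Ce^{C\|z\|^2/\varrho^2}(\varrho/\varrho')^{2N-2}M_{\varrho'}(\Phi),\qquad z\in\mathbb C^d.$$

Proof. Let $\Phi_\nu$, $\nu\in\mathbb N^d$, be the Taylor coefficients at the origin. By scaling and Cauchy's estimates, it is sufficient to show for $\varrho=1$

$$|\Phi(z)|\le Ce^{C\|z\|^2}\max_{|\nu|\le2N-2}|\Phi_\nu|.\tag{2.1}$$

(α) *Estimate (2.1) holds with some integer $N'$ in place of $2N-2$.*

By homogeneity, we may assume $|w_l|\le1$, so that $\lambda=(w_l,a_l,B_l)_l$ ranges over a compact set. Each $\Phi_\nu$ is a polynomial in $\lambda$. On a bounded complex neighborhood $U$ of that set we have $|\Phi(z)|\le Ce^{C\|z\|^2}$, and hence $|\Phi_\nu|\le Ce^{Ct^2}t^{-|\nu|}$ for all $t>0$.

By Hilbert's basis theorem, the ideal generated by all $\Phi_\nu$ is generated by those with $|\nu|\le N'$, for some $N'$. By Cartan's theorem, each point of the compact set has a neighborhood on which

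$$|\Phi_\nu|\le Ce^{Ct^2}t^{-|\nu|}\max_{|\mu|\le N'}|\Phi_\mu|\qquad\text{for all }\nu\text{ and }t>0.$$

Finitely many of these neighborhoods cover the set. Put $t=2(1+\|z\|)$ and sum the Taylor series.

(β) *We have $\max_{|\nu|\le N'}|\Phi_\nu|\le C\max_{|\nu|\le2N-2}|\Phi_\nu|$.*

Otherwise there is a sequence of sums $\Phi$ along which the first maximum is $1$ while the second tends to $0$. By (α) and Montel's theorem, a subsequence converges to an entire function $\Phi^*\ne0$. Its coefficients of order $\le2N-2$ vanish, and all these functions are bounded by $Ce^{C\|z\|^2}$.

Choose a real unit vector $v$ such that $t\mapsto\Phi^*(tv)$ is not identically zero, and let $s>2C+1$. The function $t\mapsto e^{-st^2/2}\Phi(\mathrm itv)$ is the Fourier transform of

$$D=\sum_lw_l\,\mathrm N_{a_l^{\mathrm T}v,\;s+v^{\mathrm T}B_lv}.$$

By dominated convergence, $D$ tends uniformly to the real Schwartz function $D^*\neq0$ with Fourier transform $e^{-st^2/2}\Phi^*(\mathrm itv)$. This function is orthogonal to all polynomials of degree $\le2N-2$ and therefore changes sign at least $2N-1$ times. Eventually $D$ does so too, contrary to Lemma A.1(a). ∎

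Next we show that terms with separated exponents cannot cancel.

**2.3 Lemma.** *Let $\Phi=\Phi'+\Phi''$ have at most $N$ terms, all of size $\le b$. If each exponent of $\Phi'$ has distance $\ge\eta>0$ from each exponent of $\Phi''$, then $M_1(\Phi')\le C(N,d,b,\eta)\,M_1(\Phi)$.*

Proof. Assume that $M_1(\Phi)/M_1(\Phi')\to0$ along a sequence. We may suppose that the splitting of the index set is fixed and that all exponents converge. Let the quadratic polynomials $Q_1,\dots,Q_s$ represent the distinct limits. Write $\Phi=\sum_je^{Q_j}\Phi^{(j)}$, where the exponents of $\Phi^{(j)}$ tend to zero, and normalize so that $\max_jM_1(\Phi^{(j)})=1$.

By separation, $\Phi'$ is a partial sum of this representation. Hence $M_1(\Phi')$ is bounded and $M_1(\Phi)\to0$. For each $\varrho\ge1$, Lemma 2.2 eventually gives $M_\varrho(\Phi^{(j)})\le C\varrho^{2N-2}$. Along a subsequence, the $\Phi^{(j)}$ therefore converge to polynomials $P_j$, not all zero, with $\sum_jP_je^{Q_j}=0$. This is impossible, since on a generic real ray one of the nonzero summands dominates all others. ∎

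The extremal mixtures come from Gauss quadrature, a device used for approximation by Wu and Verdú (2010). Let $\xi_l$ and $\omega_l$, $l\in1..q$, be the nodes and weights of the $q$-point Gauss rule for $\mathrm N_{0,1}$, and put

$$h_t(y)=\sum_l\omega_l\frac{\mathrm N_{t\xi_l,1-t^2}(y)}{\mathrm N_{0,1}(y)}-1,\qquad0<t\le\tfrac12.\tag{2.2}$$

Let $w_j=u_j^0\mathrm N_{m_j^0,V_j^0}/f_0$ be the true posterior probabilities, and let $y_{je}(x)$, $e\in1..d$, be the coordinates of $(V_j^0)^{-1/2}(x-m_j^0)$. Then

$$f_{jet}=f_0\cdot\big(1+w_j\,h_t(y_{je})\big)\tag{2.3}$$

is the mixture obtained from $f_0$ by splitting component $j$ into $q$ components. Their common covariance matrix lies between $(1-t^2)V_j^0$ and $V_j^0$. Since $\sum_jw_j=1$, we have for large $x$

$$\sum_{j,e}w_j(x)\,\mathrm{He}_{2q}(y_{je}(x))\ge\|x\|^{2q}/C.\tag{2.4}$$

**2.4 Theorem.** *(Tail inequality.) Let $g\ge g_0$ and $q=g-g_0+1$.*

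*(a) There is $C=C(f_0,g)$ such that all normal mixtures $f$ with at most $g$ components satisfy*

$$1-\frac{f(x)}{f_0(x)}\le C\,\|f-f_0\|_1\,(1+\|x\|)^{2q},\qquad x\in\mathbb R^d.$$

*(b) The exponent $2q$ cannot be lowered.*

*(c) The $L^1$ distance from $f_0$ to the set of normal mixtures with fewer than $g_0$ components is strictly positive.*

Proof. The left side in (a) is at most $1$. If (a) were false, the best constant would therefore tend to infinity along a sequence of mixtures $f=\sum u_l\mathrm N_{m_l,V_l}$ with $\varepsilon=\|f-f_0\|_1\to0$. It is thus sufficient to prove (a) along some subsequence of any sequence with $\varepsilon\to0$, with a constant that may depend on the subsequence. We may assume that each pair $(m_l,V_l)$ either converges, possibly with a singular limit matrix, or tends to infinity in norm.

(α) *Let $\Phi$ be the Laplace transform of the sum of the convergent terms of $f$ minus $f_0$. Then $M_1(\Phi)\le C\varepsilon$.*

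Let $U$ be the total weight of the divergent terms and $A=\max\{M_1(\Phi),U\}$. For real $t$,

$$\Big|\Phi(\mathrm it)+\sum_{l\text{ divergent}}u_l\exp\big(\mathrm im_l^{\mathrm T}t-\tfrac12t^{\mathrm T}V_lt\big)\Big|\le\varepsilon.\tag{2.5}$$

Suppose that $\varepsilon/A\to0$ along a subsequence. By Lemma 2.2, we may assume that $\Phi/A$ converges locally uniformly to an entire function. The divergent normal laws tend vaguely to zero, so their characteristic functions tend to zero as distributions. By (2.5), the limit of $\Phi/A$ vanishes on $\mathrm i\mathbb R^d$ and hence everywhere. Now $t=0$ in (2.5) shows $U/A\to0$ as well. This contradicts the definition of $A$.

(β) *Reduction to one component.*

Let $F_j$ be the sum of the terms of $f$ whose parameters tend to $(m_j^0,V_j^0)$. By (α) and Lemma 2.3, the Laplace transform of $F_j-u_j^0\mathrm N_{m_j^0,V_j^0}$ is bounded by $C\varepsilon$ on the unit ball. In particular, no $F_j$ is empty. This proves (c), and it shows that each $F_j$ has at most $q$ terms.

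Since $f\ge\sum_jF_j$, it remains to prove for each $j$

$$u_j^0-F_j(x)/\mathrm N_{m_j^0,V_j^0}(x)\le C\varepsilon(1+\|x\|)^{2q}.\tag{2.6}$$

After an affine transformation, $m_j^0=0$, $V_j^0=I_d$, and $F_j=\sum_lu_l\mathrm N_{a_l,I_d+B_l}$ with $(a_l,B_l)\to0$. With any partial sum $F$ of $F_j$, possibly empty, we associate

$$\Phi_F(z)=\sum_{l\text{ in }F}u_l\exp\big(a_l^{\mathrm T}z+\tfrac12z^{\mathrm T}B_lz\big)-u_j^0,$$

an exponential sum with at most $q+1$ terms. We have just seen that $|\Phi_{F_j}|\le C\varepsilon$ on a fixed ball around the origin. Hence $M_1(\Phi_{F_j})\le C\varepsilon$ by Lemma 2.2.

(γ) *For each $\varrho\ge1$ there is a partial sum $F$ with all sizes $\le1/\varrho$ and $M_\varrho(\Phi_F)\le C\varepsilon\varrho^{2q}$.*

Suppose that $F$ has these two properties for some $\varrho_1\le\varrho$ in place of $\varrho$. Initially, this is true for $F=F_j$ and $\varrho_1=1$. If all sizes in $F$ are $\le1/\varrho$, Lemma 2.2 with $N=q+1$ proves the claim.

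Otherwise the largest size is $1/\varrho_2$ with $\varrho_1\le\varrho_2<\varrho$, and the same lemma yields $M_{\varrho_2}(\Phi_F)\le C\varepsilon\varrho_2^{2q}$. The at most $q+1$ sizes of $z\mapsto\Phi_F(\varrho_2z)$ lie in $[0,1]$ and include both endpoints. They leave a gap of length $\ge1/q$, and exponents on different sides of it have distance $\ge1/q^2$. Delete the terms above the gap. By Lemma 2.3, the remaining partial sum has the two properties for $\varrho_2$, with a larger constant. Since this step can occur at most $q$ times, (γ) follows.

(δ) *Proof of (2.6).*

Let $Y\sim\mathrm N_{0,I_d}$ and let $F$ be as in (γ) with $\varrho\ge2$. Inversion of the Laplace transform along $x+\mathrm i\mathbb R^d$ gives

$$F(x)/\mathrm N_{0,I_d}(x)-u_j^0=\mathrm E\,\Phi_F(x+\mathrm iY).$$

By Lemma 2.2, the modulus of the right side is at most $C\varepsilon\varrho^{2q}\,\mathrm E\,e^{C(\|x\|^2+\|Y\|^2)/\varrho^2}$. The expectation is bounded if we choose $\varrho=\varrho_0+\|x\|$ with a large constant $\varrho_0$. Finally, $F_j\ge F$ because mixing rates are nonnegative. This proves (2.6) and Part (a).

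As for (b), Lemma A.2 shows $\|f_{jet}-f_0\|_1\le Ct^{2q}$. It also shows that $t^{-2q}(1-f_{jet}/f_0)$ converges pointwise to $\frac{q!}{(2q)!}w_j\mathrm{He}_{2q}(y_{je})$ as $t\to0$. Now use (2.4). ∎

## 3 Tables with a Fixed Number of Rows

We first separate the effect of trimming from ordinary overfitting. With Section 4 in mind, the next two statements allow $G\le L^b$ for a fixed $b$.

By Lemma A.3(b), there is a constant $C_0$ such that w.h.p. both $T_k(f_0)$ and $T_k(\mathrm N_{0,I_d})$ are $\ge-C_0n$ for all $k$. In the definition of $\Gamma(g,k)$, we may therefore restrict attention to mixtures with $T_k(f)\ge-C_0n$. We call them *competitive*. The following lemma uses the constraints in the manner of Gallegos and Ritter (2009), Lemma 2.12.

**3.1 Lemma.** *Let $G\le L^b$. The following holds w.h.p. Let $R\subseteq\mathbb R^d$ be a set of at most $n$ points that contains at least $n/4$ of the $X_i$, and let $f\in\mathcal F_G$ satisfy $\sum_{x\in R}\ln f(x)\ge-C_0n$. Then all eigenvalues of the covariance matrices of $f$ are $\ge1/(CG^4)$.*

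Proof. Let $V$ be one of these matrices. By (1.1),

$$\ln f(x)\le-\tfrac12\ln\det(2\pi cV)-\tfrac c2\min_l(x-m_l)^{\mathrm T}V^{-1}(x-m_l).\tag{3.1}$$

Let $s^2$ be the smallest eigenvalue of $V$, with unit eigenvector $v$. We may assume $s\le1$. By Lemma A.3(b), the slabs $|v^{\mathrm T}(x-m_l)|\le1/(CG)$ together contain at most $n/8$ observations. Summing (3.1) over $R$, we find $-C_0\le C+d/s-1/(CG^2s^2)$. Hence $s\ge1/(CG^2)$. ∎

We also need a maximal inequality, see Chernozhukov et al. (2014), Corollary 5.1, combined with van der Vaart and Wellner (1996), Theorem 2.6.7. Let $\Psi$ be a pointwise measurable class of functions whose subgraphs have VC dimension at most $v$, let $F$ be a bounded envelope, and let $\sup_\Psi\mathrm E\psi^2\le\varepsilon^2\le\mathrm EF^2$. Then, with $\Lambda=\ln\big(C\sqrt{\mathrm EF^2}/\varepsilon\big)$ and absolute constants,

$$\mathrm E\sup_{\psi\in\Psi}\Big|\sum_{i=1}^n\big(\psi(X_i)-\mathrm E\psi\big)\Big|\le C\big(\sqrt{vn\varepsilon^2\Lambda}+v\Lambda\sup F\big).\tag{3.2}$$

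**3.2 Proposition.** *Let $G$ be fixed, or let $d=1$ and $G\le L^b$. W.h.p., for all $g\le G$, all $k\le n/4$, and all competitive $f\in\mathcal F_g$,*

$$T_k(f)-T_k(f_0)\le-\frac n{16}H^2(f)+2g(\ln L)^4+2\sum_{i\in S}\Big(1-\frac{f(X_i)}{f_0(X_i)}\Big)^+,\tag{3.3}$$

*where $S$ is the set of the $k$ indices discarded by $f$.*

Proof. As is customary (van de Geer, 2000), put $\psi_f=\ln\frac{f+f_0}{2f_0}$. Elementary estimates show

$$\ln\frac f{f_0}\le2\psi_f,\qquad-\psi_f\le\Big(1-\frac f{f_0}\Big)^+,\qquad|\psi_f|\le\Big|\sqrt{f/f_0}-1\Big|,\qquad\mathrm E\psi_f\le-\frac{H^2(f)}{16}.$$

Since $T_k(f_0)\ge\sum_{i\notin S}\ln f_0(X_i)$, it is sufficient to prove

$$\sum_{i=1}^n\psi_f(X_i)\le-\frac n{32}H^2(f)+g(\ln L)^4.\tag{3.4}$$

By Lemma 3.1, all covariance eigenvalues may be assumed to be $\ge L^{-b'}$ for a fixed $b'$. For $g\le2G$ and $n^{-1/2}\le\varepsilon\le2$, let $\Psi(g,\varepsilon)$ consist of the functions $\psi_f\mathbf 1_K$, where $f$ is such a mixture with at most $g$ components and $H(f)\le\varepsilon$.

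The VC dimension of this class does not exceed that of the subgraphs of all $g$-component mixtures. The latter is finite because these subgraphs form a definable family in the o-minimal real exponential field (Wilkie, 1996; Laskowski, 1992). If $d=1$, it is less than $4g$. Indeed, the two alternating subsets of $v$ shattered points yield two mixtures whose difference changes sign $v-1$ times, and Lemma A.1(a) applies. In both cases of the proposition, we thus have $v\le Cg$.

By Lemma A.4 and the definition of $K$, we have on $K$

$$|\psi_f|\le\min\big\{L^C\varepsilon/\sqrt{f_0},\ C\ln(Ln\varepsilon^2)\big\}.$$

Take as envelope $F$ this minimum times $\mathbf 1_K$, plus $\varepsilon$. The volume of $K$ is at most $CL^{d/2}$, so $\Lambda\le C\ln L$.

Now let $g$ run through the powers of two and let $n\varepsilon^2=2^jg(\ln L)^4$, $j\ge0$. The right side of (3.2) is then at most $C2^{-j/2}(\ln L)^{-3/2}n\varepsilon^2$. There are $O(\ln L)$ values of $g$. By Markov's inequality, w.h.p. the supremum in (3.2) is at most $n\varepsilon^2/64$ for all these classes simultaneously.

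Any $f$ under consideration with at most $g$ components belongs to one of them with $n\varepsilon^2\le2nH^2(f)+2g(\ln L)^4$. By Lemma A.3, all $X_i$ lie in $K$, and $n\mathrm E\psi_f\mathbf 1_K\le n\mathrm E\psi_f+o(1)$ because $\psi_f\ge-\ln2$. This proves (3.4). ∎

**3.3 Theorem.** *(The gain from trimming.) Let $G$ be fixed and let the standard assumption hold. There are $C,\delta>0$ such that w.h.p., for all $0\le k\le\delta n$:*

*(a) If $g\in g_0..G$ and $q=g-g_0+1$, then*

$$\frac1C\,\frac{k^2}nL_k^{2q}-C(\ln L)^4\ \le\ \Gamma(g,k)\ \le\ C\,\frac{k^2}nL_k^{2q}+C(\ln L)^4.$$

*(b) If $g<g_0$, then $\Gamma(g,k)\le-n/C$.*

Proof. Recall that $\|f-f_0\|_1\le2H(f)$. In case (b), $H(f)$ is bounded away from zero by Theorem 2.4(c), while the sum in (3.3) is at most $k\le\delta n$. This proves (b).

In case (a), Theorem 2.4(a) and (A.2) bound the sum in (3.3) by $CH(f)kL_k^q$. Maximizing the right side of (3.3) over $H(f)$, we obtain the upper estimate.

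For the lower estimate, we may assume $kL_k^q\ge\sqrt n(\ln L)^2$, because $\Gamma(g,k)\ge0$. In particular, $k\ge L^2$. Let $S$ now be the set of indices discarded by $f_0$, and $R$ its complement. By (A.1) and Lemma A.3(a), the $k$th smallest value $\lambda_k$ of $f_0(X_i)$ satisfies $\ln(1/\lambda_k)\asymp L_k$. Hence

$$\|X_i\|\ge\sqrt{L_k}/C\quad(i\in S),\qquad\|X_i\|\le C\sqrt{L_k}\quad(i\in R).\tag{3.5}$$

We use the mixtures (2.3). By the standard assumption, they belong to $\mathcal F_g$ if $t$ is small. Write $\eta_{jet}=w_jh_t(y_{je})$. By Lemma A.2, $t^{-2q}\eta_{jet}$ is a fixed multiple of $w_j\mathrm{He}_{2q}(y_{je})$ plus a remainder with $L^2(f_0)$ norm $\le Ct$, and both parts are centered. Summing the remainders over $t=2^{-1},2^{-2},\dots$, we see that the supremum of $t^{-2q}|\sum_i\eta_{jet}(X_i)|$ over these dyadic $t$ has expectation $O(\sqrt n)$. Thus w.h.p., for all $j$, $e$, and dyadic $t$,

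$$\Big|\sum_{i=1}^n\eta_{jet}(X_i)\Big|\le t^{2q}\sqrt n\ln L,\qquad\sum_{i=1}^n\eta_{jet}^2(X_i)\le Cnt^{4q},\tag{3.6}$$

the second estimate following from Lemma A.2 and (A.2).

Given a constant $\kappa\le1$, choose a dyadic $t$ with $t^{2q}\le\kappa kL_k^q/n<(2t)^{2q}$. Then $t\sqrt{L_k}$ is as small as we please if $\delta$ is small. By (2.4), (3.5), Lemma A.2, and (A.2), there is a pair $(j,e)$ such that

$$-\sum_{i\in S}\eta_{jet}(X_i)\ge t^{2q}kL_k^q\Big(\frac1C-Ct\sqrt{L_k}\Big)\ge\frac{t^{2q}kL_k^q}{2C}.$$

On $R$ we have $|\eta_{jet}(X_i)|\le1/2$. Using $\ln(1+\eta)\ge\eta-\eta^2$ and (3.6), we conclude

$$\Gamma(g,k)\ge\sum_{i\in R}\ln\big(1+\eta_{jet}(X_i)\big)\ge t^{2q}\Big(\frac{kL_k^q}{2C}-\sqrt n\ln L-Cnt^{2q}\Big).$$

For small $\kappa$, this is at least a constant multiple of $k^2L_k^{2q}/n$. ∎

Each additional component multiplies the main term of the gain by a factor of order $L_k^2$, whereas the penalty grows only linearly in $g$. For this reason it is the last row that ends the plateau.

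**3.4 Theorem.** *(Length of the plateau.) Let $G>g_0$ be fixed, let the standard assumption hold, and put*

$$k_n=\frac{\sqrt n}{(\ln n)^{G-g_0+1/2}}.$$

*There are constants $a,A,\delta>0$ such that w.h.p.*

*(a) $\hat g_G(k)=g_0$ for all $0\le k\le ak_n$;*

*(b) $\hat g_G(k)=G$ for all $Ak_n\le k\le\delta n$.*

Proof. Let $q=G-g_0+1$. For small $\delta$, the function $k\mapsto k^2L_k^{2q}/n$ increases up to $\delta n$. Its value at $\alpha k_n$ is asymptotic to $\alpha^24^{-q}L$ for any fixed $\alpha>0$.

(a) The rows $g<g_0$ are excluded by Theorem 3.3(b). For $g>g_0$, we have $\Gamma(g,k)-\Gamma(g_0,k)\le\Gamma(G,k)\le Ca^2L$. If $a$ is small, this is less than the penalty $\frac p2\ln(n-k)$ for one component.

(b) If $\delta$ is small, then $L_k$ is large, and Theorem 3.3(a) gives

$$\Gamma(G,k)-\Gamma(G-1,k)\ge\frac{k^2}nL_k^{2q}\Big(\frac1C-\frac C{L_k^2}\Big)-C(\ln L)^4\ge\frac{A^2L}{C}.$$

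For large $A$, this exceeds the whole penalty $\frac{pG}2\ln(n-k)$. ∎

We now add gross outliers. They may be as many as half the number of regular observations.

**3.5 Corollary.** *Adjoin to the sample $n'\le n/2$ arbitrary points whose distances from the origin and from each other are at least $n$. Theorem 3.4 remains true if $\hat g_G(k)$ is computed from the enlarged data set with $n'+k$ discarded points.*

Proof. The number of retained points is still $n-k$. Let $\Gamma'(g,k)$ be the supremum of the new trimmed log-likelihood minus $T_k(f_0)$. We show that w.h.p., for $g\le G$ and $k\le n/4$,

$$\Gamma(g,k)\le\Gamma'(g,k)\le\max_{0\le s<g}\Gamma(g-s,k+s)+C\ln L.\tag{3.7}$$

Then Theorem 3.3 carries over to $\Gamma'$, and with it Theorem 3.4.

The first inequality is obtained by discarding all outliers. For the second, let $f\in\mathcal F_g$ have log-likelihood $\ge-C_0n$ on a set $R$ of $n-k$ points, $s$ of them outliers. By Lemma 3.1 and (3.1), the covariance eigenvalues lie in $[1/C,C]$. Hence $e^{-Cn}\le f\le C$ on $R$, and each point of $R$ is within distance $C\sqrt n$ of a mean. Components whose means are at distance $\ge n/3$ from a point contribute at most $e^{-n^2/C}$ there.

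Assign to each retained outlier the components whose means are closer to it than $n/3$. These $s$ groups are nonempty and disjoint. Let $U_1,\dots,U_s$ be their weights. Some components are left over for the regular points, and after normalization they form a mixture $f'\in\mathcal F_{g-s}$. It follows that

$$\sum_{x\in R}\ln f(x)\le T_{k+s}(f')+\sum_{i=1}^s\Big(\ln(CU_i)-\frac n2U_i\Big)+1\le T_{k+s}(f')-sL+C.$$

Since all $X_i$ lie in $K$, we also have $T_{k+s}(f_0)\le T_k(f_0)+s\ln(nL^d)$. This proves (3.7). ∎

**3.6 Remark.** In the setting of Theorem 3.4, the plateau can be extended to all $k\le\delta n$, with a smaller $\delta$, by replacing $\ln(n-k)$ in (1.2) with $k+\ln(n-k)$. Indeed, Theorem 3.3(a) then gives $\Gamma(G,k)\le pk/4+o(L)$, and Theorem 3.3(b) still excludes $g<g_0$.

## 4 Tables with Many Rows

With enough components, a mixture can imitate the sharp edge of the trimmed sample. It then recovers a fixed fraction of the probability mass that $f_0$ spends on the discarded region.

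**4.1 Lemma.** *There are $A_0,\delta>0$ such that w.h.p. $\Gamma(g,k)\ge k/A_0$ for all $g\ge A_0L^{3d/2}$ and all $L^2\le k\le\delta n$.*

Proof. Let $\lambda=\lambda_k$ be as in (A.1), and let $R$ be the set of indices retained by $f_0$. Put $s=\kappa/\sqrt L$ and $\tau=s/\sqrt L$. The number $\kappa\le1$ is specified later, and the constants $C$ do not depend on it. We have $f_0=\mu*\mathrm N_{0,s^2I_d}$ with $\mu=\sum_ju_j^0\mathrm N_{m_j^0,V_j^0-s^2I_d}$. Define

$$F=\tau^d\sum_{\theta\in\tau\mathbb Z^d,\ f_0(\theta)\ge\lambda/2}\mu(\theta)\,\mathrm N_{\theta,s^2I_d}.$$

This sum is homoscedastic and has at most $C(L^{3/2}/\kappa)^d$ terms. By Poisson's summation formula, any $m$ and any $W\succeq\frac12s^2I_d$ satisfy

$$\Big|\tau^d\sum_{\theta\in\tau\mathbb Z^d}\mathrm N_{m,W}(\theta)-1\Big|\le\sum_{\nu\in\mathbb Z^d\setminus\{0\}}e^{-\pi^2L\|\nu\|^2}\le n^{-2}.\tag{4.1}$$

(α) *We have $\int F\le1-k/(C_1n)$, with $C_1$ independent of $\kappa$.*

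Let $x\in K$ satisfy $f_0(x)<\lambda/4$, and let $\theta$ be the lattice point with $x\in\theta+[0,\tau)^d$. Since $\tau\sqrt L\to0$, we have $f_0(\theta)/f_0(x)\to1$ uniformly, so $\theta$ is omitted from $F$. Since $s^2L\le1$, we also have $\mu(\theta)\ge f_0(x)/C$. In the notation of Lemma A.3, the omitted weight is therefore at least $(Q(\lambda/4)-P[X_1\notin K])/C\ge k/(Cn)$. By (4.1), the weight of the whole lattice is at most $1+n^{-2}$.

(β) *If $f_0(x)\ge\lambda$, then $F(x)/f_0(x)\ge1-n^{-2}-\eta(\kappa)(\lambda/f_0(x))^2$, where $\eta(\kappa)\to0$ as $\kappa\to0$.*

By Bayes' formula,

$$\mu(\theta)\,\mathrm N_{\theta,s^2I_d}(x)=f_0(x)\sum_jw_j(x)\,\mathrm N_{a_j,W_j}(\theta),$$

where $W_j=s^2I_d-s^4(V_j^0)^{-1}$ and $a_j=x-s^2(V_j^0)^{-1}(x-m_j^0)$. Note that $\|a_j-x\|\le C\kappa s$.

Put $y=\ln(2f_0(x)/\lambda)\ge\ln2$. On the set $\{f_0\ge\lambda/2\}$, the gradient of $\ln f_0$ is bounded by $C\sqrt L$. Any omitted $\theta$ thus has distance at least $ys/(C\kappa)$ from $x$ and, if $\kappa$ is small, at least half this distance from $a_j$. Hence

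$$\mathrm N_{a_j,W_j}(\theta)\le2^{d/2}e^{-y^2/(C\kappa^2)}\,\mathrm N_{a_j,2W_j}(\theta).$$

Applying (4.1) with $W_j$ and with $2W_j$, we obtain $F(x)/f_0(x)\ge1-n^{-2}-Ce^{-y^2/(C\kappa^2)}$. This implies (β).

(γ) *Conclusion.*

Lemma A.3(a) implies $Q(t\lambda)\le Ct^{3/2}Q(\lambda)$ for $t\ge1$. By Lemma A.3(b),

$$\sum_{i\in R}\Big(\frac\lambda{f_0(X_i)}\Big)^2\le\sum_{j\ge0}4^{-j}\cdot2nQ(2^{j+1}\lambda)\le Ck.$$

By (α) and (β), the mixture $f=F/\int F$ satisfies

$$T_k(f)-T_k(f_0)\ge\frac k{2C_1}-C\eta(\kappa)k-\frac2n.$$

It remains to choose $\kappa$ small. ∎

On the line, this construction is nearly optimal. One reason is that narrow components can approximate $f_0$ only if they are numerous. For mixtures with a common known variance, a lower bound of the following order is due to Ma et al. (2024). An alternation argument in the style of de la Vallée Poussin covers unequal variances.

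**4.2 Lemma.** *Let $d=1$. There are $\sigma_0\in(0,1)$ and $C$ with the following property. If a normal mixture $f$ has $g$ components with standard deviations $\le\sigma\le\sigma_0$, and if $|f-f_0|\le n^{-1/3}$ on $K$, then $g\ge L/(C\sigma)$.*

Proof. Let $2\sigma_0^2$ be smaller than all true variances, and write $f_0=\mu*\mathrm N_{0,\sigma^2}$. After a translation, one term of $f_0$ is $u\mathrm N_{0,v}$. The function $\mu'(\theta)=\mu(\theta)+u\mathrm N_{0,v-\sigma^2}(\theta)\cos\omega\theta$ is nonnegative. With $\beta=1-\sigma^2/v\ge1/2$, we have

$$\mu'*\mathrm N_{0,\sigma^2}(x)-f_0(x)=u\,\mathrm N_{0,v}(x)\,e^{-\omega^2\sigma^2\beta/2}\cos\omega\beta x.$$

Put $\omega=\sqrt L/(2\sigma)$. On the interval $|x|\le\sqrt{vL}/2$, which lies in $K$, the factor in front of the cosine is at least $n^{-1/4}/C>n^{-1/3}$. Therefore $\mu'*\mathrm N_{0,\sigma^2}-f$ changes sign at least $\sqrt v\,L/(4\pi\sigma)-2$ times. By Lemma A.1(b), this number is at most $2g$. ∎

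**4.3 Theorem.** *(Length of the plateau in tables with many rows.) Let the standard assumption hold, and let $g_0\le G\le(\ln n)^b$ for a fixed $b$.*

*(a) Assume $G\ge A_0(\ln n)^{3d/2}$. For each fixed $g_1\ge g_0$ there are $A,\delta>0$ such that w.h.p.*

$$\hat g_G(k)>g_1\qquad\text{for all }A(\ln n)^{1+3d/2}\le k\le\delta n.$$

*(b) Assume $d=1$. Then w.h.p.*

$$\hat g_G(k)=g_0\qquad\text{for all }0\le k\le\frac{(\ln n)^{5/2}}{(\ln\ln n)^2}.$$

Proof. (a) For small $\delta$, Theorem 3.3 gives $\Gamma(g_1,k)\le k/(2A_0)$ in the stated range. By Lemma 4.1, row $\lceil A_0L^{3d/2}\rceil$ has a gain of at least $k/A_0$. Its penalty is at most $CL^{1+3d/2}$, which is less than $k/(2A_0)$ if $A$ is large.

(b) The rows $g<g_0$ are excluded by Theorem 3.3(b). Let $g_0<g\le G$, and let $f\in\mathcal F_g$ satisfy $T_k(f)\ge T_k(f_0)$. The penalty of row $g$ exceeds that of row $g_0$ by at least $gL/C$. It is therefore sufficient to show

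$$T_k(f)-T_k(f_0)\le CgL/\ln L.\tag{4.2}$$

By (3.3), we have $H(f)\le L^C/\sqrt n$. Lemma 3.1 allows us to apply Lemma A.4, and we obtain a constant $b_1$ such that

$$|f-f_0|\le n^{-1/3}\ \text{ on }K,\qquad|f/f_0-1|\le L^{-3}\ \text{ on }\{f_0\ge L^{b_1}/n\}.\tag{4.3}$$

Let $s$ be the minimum of $1$ and the standard deviations of the components of $f$. Put $\Delta=b_2(\ln L)/\sqrt L$ with a large constant $b_2$.

(α) *We have $1-f/f_0\le C(\Delta/s)^4$ on $K$.*

Note that $(\Delta/s)^4\ge L^{-3}$. We may thus assume $\Delta\le s$ and consider a point $x\in K$ with $f_0(x)<L^{b_1}/n$, say $x>0$. Then $x\asymp\sqrt L$.

One term $\varphi$ of $f_0$ dominates the right tail: among those of largest variance, it is the one with the largest mean. On $[x-4\Delta,x]$ we have $f_0/\varphi=1+O(e^{-\sqrt L/C})$. Moreover, $\varphi(x-i\Delta)/\varphi(x)\ge L^{b_2/C}$ for $i\in1..4$. If $b_2$ is large, the second part of (4.3) applies at these four points, so that $f/\varphi=1+O(L^{-3})$ there.

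By the choice of $s$, the function

$$\chi(y)=e^{y^2/(2s^2)}\,\frac{f(x+y)}{\varphi(x+y)}$$

is a positive combination of functions $e^{\alpha y+\beta y^2}$ with $\beta\ge0$. It is thus the Laplace transform of a positive measure, and its fourth derivative is nonnegative. Hence

$$\sum_{i=0}^4(-1)^i\binom4i\chi(-i\Delta)\ge0.$$

The same fourth difference of $e^{y^2/(2s^2)}$ is at most $C(\Delta/s)^4$. Subtracting, we find $\chi(0)-1\ge-C(\Delta/s)^4-CL^{-3}$. This proves (α).

(β) *The sum in (3.3) is at most $CgL/\ln L$.*

If $s>\sigma_0\sqrt c$, then (α) bounds it by $Ck\Delta^4\le C\sqrt L(\ln L)^2$. Otherwise, by (1.1), all standard deviations are at most $s/\sqrt c\le\sigma_0$. Lemma 4.2 and (4.3) then give $1/s\le Cg/L$. By (α), the sum is at most

$$k\min\{1,C(\Delta/s)^4\}\le Ck\Delta/s\le Ck\Delta g/L\le CgL/\ln L.$$

Estimate (4.2) follows from (β) and (3.3). ∎

The proof explains the exponent $5/2$. The edge of the trimmed sample has width of order $L^{-1/2}$, and by (α) only components of about this width can follow it. The constraints force all other components to be as narrow. About $L^{3/2}$ of them are then needed to reproduce $f_0$, and BIC charges a multiple of $L$ for each.

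**4.4 Summary and Discussion.** Under the standard assumption, the plateau on which the trimmed BIC relies does exist, and for a fixed number of rows its length tends to infinity. However, it is $o(\sqrt n)$. A table computed on a fixed grid of trimming percentages will therefore eventually have at most one column on it. Overestimating the fraction of outliers by a small fixed amount, often regarded as the safe choice, asymptotically selects the largest number of components on offer. Remark 3.6 gives a crude repair. A more natural one may be to account for the missing tails by a truncated or censored likelihood, as Cuesta-Albertos et al. (2008) do for parameter estimation.

Our results are asymptotic and concern global constrained maxima. The constants are not explicit. The homoscedastic model with $g_0\ge2$ is not covered by the standard assumption. For tables with many rows and $d\ge2$, we have only proved an upper bound on the length of the plateau, and its exact exponent remains open.

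## A Appendix

Part (a) of the first lemma and the idea of its proof are due to Kalai et al. (2010).

**A.1 Lemma.** *(a) A real linear combination of $N$ univariate normal densities changes sign at most $2N-2$ times.*

*(b) Let $\mu$ be a finite positive measure on $\mathbb R$, and let $f$ be a linear combination of $g$ normal densities with variances $\le\sigma^2$. Then $\mu*\mathrm N_{0,\sigma^2}-f$ changes sign at most $2g$ times.*

Proof. Say that a signed measure has at most $j$ sign changes if $\mathbb R$ splits into $j+1$ intervals, possibly single points, on each of which it has one sign. Adding a point mass raises this number by at most two. Convolution with a normal density does not raise it, by the variation diminishing property (Karlin, 1968).

The function in (b) arises from $\mu$ by alternately convolving and adding the $g$ point masses, in the order of decreasing variances. This proves (b). For (a), take as $\pm\mu$ the point mass belonging to a term of largest variance. ∎

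**A.2 Lemma.** *The function (2.2) satisfies, for all real $y$,*

$$|h_t(y)|\le C\big(t(1+|y|)\big)^{2q},\qquad\Big|h_t(y)+\frac{q!}{(2q)!}t^{2q}\mathrm{He}_{2q}(y)\Big|\le C\big(t(1+|y|)\big)^{2q+1}.$$

Proof. By Mehler's formula,

$$\frac{\mathrm N_{t\xi,1-t^2}(y)}{\mathrm N_{0,1}(y)}=\frac1{\sqrt{1-t^2}}\exp\frac{2t\xi y-t^2\xi^2-t^2y^2}{2(1-t^2)}=\sum_{i\ge0}\frac{t^i}{i!}\mathrm{He}_i(\xi)\mathrm{He}_i(y).$$

The Gauss rule is exact in degrees $<2q$, and its nodes are the zeros of $\mathrm{He}_q$. It thus annihilates $\mathrm{He}_i$ for $0<i<2q$. To $\mathrm{He}_{2q}$ it assigns the normal expectation of $\mathrm{He}_{2q}-\mathrm{He}_q^2$, which is $-q!$.

The middle expression is bounded for complex $|t|\le1/(2(1+|y|))$. Cauchy's estimates therefore prove both claims if $t(1+|y|)\le1/4$. In the opposite case they follow from the boundedness of $h_t$, the middle expression being at most $e^{\xi^2/2}/\sqrt{1-t^2}$ for real $t$. ∎

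**A.3 Lemma.** *Let $Q(\lambda)=P[f_0(X_1)\le\lambda]$.*

*(a) We have $Q(\lambda)\asymp\lambda(\ln1/\lambda)^{d/2-1}$ for small $\lambda$. In particular, $nP[X_1\notin K]\to0$.*

*(b) The following statements hold w.h.p.*

*(i) All $X_i$ lie in $K$.*

*(ii) Any slab of width $w$ contains at most $n(Cw+n^{-1/3})$ observations.*

*(iii) Whenever $nQ(\lambda)\ge L$, the number of $i$ with $f_0(X_i)\le\lambda$ lies between $nQ(\lambda)/2$ and $2nQ(\lambda)$. Hence the $k$th smallest value $\lambda_k$ of $f_0(X_i)$ satisfies*

$$k/3\le nQ(\lambda_k)\le2k,\qquad L^2\le k\le n/4.\tag{A.1}$$

*(iv) For each fixed $s>0$, all $k\le n$, and all $k$-element sets $S\subseteq1..n$,*

$$\sum_{i\in S}(1+\|X_i\|)^s\le C_s\,kL_k^{s/2}.\tag{A.2}$$

Proof. (a) If $f_0(x)\le\lambda$, then each term of $f_0$ is $\le\lambda$ at $x$. The upper bound thus follows from the tail of the $\chi_d^2$ distribution. On each ray from the origin, $f_0$ passes from $\lambda$ to $\lambda/2$ at a distance of order $(\ln1/\lambda)^{1/2}$. By the gradient bound in Section 1.2, this passage takes a length of at least $(\ln1/\lambda)^{-1/2}/C$. The set $\{\lambda/2\le f_0\le\lambda\}$ therefore has volume at least $(\ln1/\lambda)^{d/2-1}/C$, which gives the lower bound.

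(b) Claim (i) follows from (a). Claim (ii) holds because the slabs form a VC class. The variables $Q(f_0(X_i))$ are uniform, and the ratio of their empirical distribution function to the identity tends to $1$ in probability uniformly on $[L/n,1]$, see Wellner (1978). This proves (iii).

Finally, choose $C$ such that $P[\|X_1\|>C\sqrt{L_i}]\le(i/en)^3$ for all $i\le n$. The probability that the $i$th largest norm exceeds $C\sqrt{L_i}$ is at most $\binom ni(i/en)^{3i}\le(i/en)^{2i}$. The sum of these bounds tends to zero, and (iv) follows from $\sum_{i\le k}L_i^{s/2}\le C_skL_k^{s/2}$. ∎

The last lemma is an inequality of Nikol'skii's type.

**A.4 Lemma.** *For each $b>0$ there is $C$ such that any normal mixture $f$ whose covariance eigenvalues are $\ge L^{-b}$ satisfies*

$$\big|\sqrt f-\sqrt{f_0}\big|\le L^C\big(H(f)+n^{-1/2}\big)\quad\text{on }K.$$

Proof. Fix $x\in K$, and put $A=f(x)+f_0(x)$ and $\tau=L^{-b-1}$. Let $\mathrm N_{m,V}$ be a component of $f$ or $f_0$, and let $r=\|V^{-1/2}(x-m)\|$. For complex $z$ with all $|z_i|\le2\tau$, we have $\|V^{-1/2}z\|\le L^{-1/2}$ and hence

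$$|\mathrm N_{m,V}(x+z)|\le\mathrm N_{m,V}(x)\,e^{r/\sqrt L+1}.$$

The right side is at most $e^5\mathrm N_{m,V}(x)$ if $r\le4\sqrt L$, and at most $n^{-2}\le f_0(x)$ otherwise. Thus $|f|+|f_0|\le CA$ on this polydisc around $x$.

Let $P$ be the Taylor polynomial of $f-f_0$ at $x$ of degree $\lceil2L\rceil$ in each variable. By Cauchy's estimates, it differs from $f-f_0$ by at most $CA/n$ on the real cube $x+[-\tau,\tau]^d$. Expansion in Legendre polynomials shows that $P(x)^2$ is at most $(2L+2)^{2d}$ times the mean of $P^2$ over the cube. There we also have $(f-f_0)^2\le CA(\sqrt f-\sqrt{f_0})^2$. Consequently,

$$(f(x)-f_0(x))^2\le L^C\big(AH^2(f)+A^2/n^2\big).$$

The claim follows from $(\sqrt{f(x)}-\sqrt{f_0(x)})^2\le(f(x)-f_0(x))^2/A$ and $A\le L^C$. ∎

## References

Butler, R.W., Davies, P.L. and Jhun, M. (1993). Asymptotics for the minimum covariance determinant estimator. *Ann. Statist.*, **21**, 1385–1400.

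Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *Proc. Mach. Learn. Res.*, **139**, 1158–1169.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, **42**, 1564–1597.

Cuesta-Albertos, J.A., Matrán, C. and Mayo-Iscar, A. (2008). Robust estimation in the normal mixture model based on robust clustering. *J. Roy. Statist. Soc., Ser. B*, **70**, 779–802.

Françoise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, **146**, 185–205.

Gallegos, M.T. and Ritter, G. (2009). Trimmed ML estimation of contaminated mixtures. *Sankhyā, Series A*, **71**, 164–220.

García-Escudero, L.A., Hennig, C., Mayo-Iscar, A., Morelli, G. and Riani, M. (2023). Choice of trimming proportion and number of clusters in robust clustering based on trimming. arXiv:2309.08468.

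Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inf. Theory*, **59**, 1115–1128.

Gunning, R.C. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables.* Prentice-Hall, Englewood Cliffs.

Hathaway, R.J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.*, **13**, 795–800.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, **44**, 2726–2755.

Kalai, A.T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In *Proc. 42nd ACM Symp. Theory of Computing*, 553–562.

Karlin, S. (1968). *Total Positivity.* Stanford University Press.

Kéribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā, Series A*, **62**, 49–66.

Laskowski, M.C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, **45**, 377–384.

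Li, M., Xiang, S. and Yao, W. (2016). Robust estimation of the number of components for mixtures of linear regression models. *Comput. Statist.*, **31**, 1539–1555.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Neykov, N., Filzmoser, P., Dimova, R. and Neytchev, P. (2007). Robust fitting of mixtures using the trimmed likelihood estimator. *Comput. Statist. Data Anal.*, **52**, 299–308.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Nguyen, H.D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

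Wellner, J.A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete*, **45**, 73–88.

Wilkie, A.J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, **9**, 1051–1094.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. In *Proc. 48th Allerton Conf. Communication, Control, and Computing.*

Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.
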